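# Optimal Batch-Size Rates for Distributional Preference Alignment via Stochastic Dominance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alignment via Optimal Transport (AOT) seeks a language model whose chosen rewards stochastically dominate its rejected rewards. It is trained by sorting minibatches of size $b$, so dominance can remain violated even with unlimited data. We determine how far a change of loss can reduce this violation. We consider bounded rewards, all losses that depend only on $b$ independent reward pairs, and the worst case over policy classes containing a dominant policy. Sorting leaves a hinge or squared hinge violation of order $b^{-1/2}$. Under exact minimization of the expected loss, the optimal order is $b^{-2}$ for the hinge and $b^{-3}$ for the squared hinge, and the optimal 0/1 violation does not tend to zero. These bounds are tight up to constants, in both the paired and the unpaired setting. Without a dominant policy, the optimal excess violation for the two hinge penalties is $1/b$, up to a factor $\log b$. The fast rates require high precision: among losses with bounded second moment that are minimized to inverse polynomial accuracy, the rate of sorting is optimal up to logarithms.

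## 1 Introduction

Melnyk et al. (2024) proposed to align a language model by requiring First Order Stochastic Dominance (FSD) between two reward distributions. Their method, AOT, penalizes the quantiles at which dominance fails. They prove an $n^{-1/2}$ rate for the minimizer of this penalty on $n$ samples, and show that its sample gradients are asymptotically unbiased. Their algorithm, however, sorts only the $b$ samples of a minibatch. In their experiments $b$ is at most 35 per GPU, and performance improves with $b$. Additional data, additional steps and gradient accumulation all leave the expected minibatch objective unchanged.

The bias of minibatch optimal transport is well documented. Bellemare et al. (2017) showed that the sample Wasserstein loss can have the wrong minimizer. Fatras et al. (2021) studied minibatch costs and a debiased variant, and Boïté et al. (2026) obtained bias rates in the semidiscrete case. When the goal is *equality* of two distributions, a change of loss solves the problem, since the Cramér distance has unbiased sample gradients (Bellemare et al., 2017). For *dominance*, several training methods are available (Dai et al., 2023; Cen et al., 2024; Chittepu et al., 2026). We know of no earlier lower bound covering all minibatch losses, and of no such loss with a worst-case guarantee better than $b^{-1/2}$.

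In this paper we show that FSD has no counterpart of the Cramér distance, and we find the best substitute. Let rewards lie in $[0,1]$ and penalize quantile shortfalls by their $p$-th power. Our main result is that, when the class contains a dominant policy and the expected loss is minimized exactly, the optimal worst-case violation is
$$\Theta_p\big(b^{-\min(2p,\;p+1)}\big)\qquad\text{for every }p\ge0.$$
The cases $p=0,1,2$ are the three penalties compared in Appendix F of Melnyk et al. (2024). Table 1 also shows the effect of dropping either hypothesis.

| Loss and setting | 0/1 | Hinge | Squared hinge |
|---|---|---|---|
| Sorted loss of AOT (Proposition 1) | | $b^{-1/2}$ | $b^{-1/2}$ |
| **Best loss, a dominant policy exists** (Theorems 1, 2) | $1$ | $b^{-2}$ | $b^{-3}$ |
| Best loss, excess violation in any class (Theorem 3) | | $b^{-1}$ † | $b^{-1}$ † |
| Best normalized loss, accuracy $b^{-A}$, $A\ge1/2$ (Corollary 1) | | $b^{-1/2}$ † | $b^{-1/2}$ † |

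*Table 1. Order of the worst-case violation. Entries marked † are tight up to logarithms, and the others up to constants.*

Our starting point is that an expected $b$-sample loss is a polynomial in the data distribution, as in multi-observation elicitation (Casalaina-Martin et al., 2017). The constructions adapt two devices for representing intersections of halfspaces. One is Chebyshev growth (Klivans and Servedio, 2008). The other is clearing the denominators of rational approximations (Newman, 1964; Beigel et al., 1995).

Our main lower bound is closest to hardness amplification for threshold degree (Sherstov, 2014; Bouland et al., 2017), particularly under a budget on the total weight of the input (Bun and Thaler, 2019; Sherstov and Wu, 2019). The budgeted bounds concern Boolean functions and lose logarithmic factors. We use Gauss quadrature and an $L^1$ tail inequality, which lose none in our problem. The precision analysis uses the moment matching and sample splitting methods of Lepski et al. (1999) and Cai and Low (2011).

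## 2 Distributional Preference from Minibatches

**First Order Stochastic Dominance.** A policy $\pi$ induces a law $\lambda$ for a pair $(U,V)$, with marginals $\mu$ and $\nu$. In unpaired AOT, $U$ and $V$ are the values of $\log(\pi/\pi_{\rm ref})$ on independent chosen and rejected samples. In paired AOT, they are the chosen-to-rejected log likelihood ratios under $\pi$ and under $\pi_{\rm ref}$. We assume throughout that they are bounded, and rescale so that $U,V\in[0,1]$.

Write $F$ for distribution functions, $Q$ for quantile functions, and $D_\lambda=F_\mu-F_\nu$. We call $\lambda$ *dominant* if $D_\lambda\le0$, or equivalently if $Q_\mu\ge Q_\nu$. Its violation is
$$\varepsilon_p(\lambda)=\int_0^1\big(Q_\nu(s)-Q_\mu(s)\big)_+^p\,ds,$$
where $z_+^0$ means $\mathbf 1\{z>0\}$.

For $p>1$, let $\kappa_p$ be the probability measure on $\{0\le x\le x'\le1\}$ with density $p(p-1)(x'-x)^{p-2}$. Let $\kappa_1$ be uniform on the diagonal. Then $(v-u)_+^p=\kappa_p\{u\le x\le x'<v\}$. The set of levels $s$ with $Q_\mu(s)\le x$ and $Q_\nu(s)>x'$ has length $(F_\mu(x)-F_\nu(x'))_+$. Hence
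$$\varepsilon_p(\lambda)=\int\big(F_\mu(x)-F_\nu(x')\big)_+\,d\kappa_p(x,x'),\qquad p\ge1.\tag{1}$$

**Minibatch Losses.** We allow any way of combining the rewards in a batch.

**Definition 1 (Batch Loss).** A batch-$b$ loss is a bounded Borel function $\ell:([0,1]^2)^b\to\mathbb R$. Its objective is $L(\lambda)=\mathbb E_\lambda\,\ell((u_i,v_i)_{i\le b})$, where the pairs are i.i.d. with law $\lambda$.

This includes hard and soft sorting with any of the AOT penalties. Stochastic gradient training on $\ell$ aims to minimize $L$.

**Definition 2 (Violation Floor and Excess Violation).** For an accuracy $\gamma\ge0$, set
$$\mathrm{Floor}_p(\ell,\gamma)=\sup\{\varepsilon_p(\lambda):\ L(\lambda)\le L(\lambda_0)+\gamma\text{ for some dominant }\lambda_0\},$$
$$\mathrm{Exc}_p(\ell)=\sup\{\varepsilon_p(\lambda)-\varepsilon_p(\lambda_0):\ L(\lambda)\le L(\lambda_0)\}.$$
We write $\mathrm{Floor}_p(\ell)$ when $\gamma=0$.

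The floor is the worst violation of a $\gamma$-minimizer of $L$, over policy classes containing a dominant policy. That condition on the class is Assumption 4 of Melnyk et al. (2024). The excess violation is the corresponding regret over arbitrary classes.

**Unpaired and Paired Preference.** Our upper bounds hold for all laws $\lambda$. Every lower bound below is witnessed by two product laws $\mu\otimes\nu$ and $\mu_0\otimes\nu$ with the *same* second marginal. Such laws form a class of two policies in either setting.

- *Unpaired.* Take a uniform prompt $s\in[0,1]$ and three responses with reference probabilities $(1/6,1/6,2/3)$. The first is chosen and the second is rejected. The policy gives them probabilities $e^{Q_\mu(s)}/6$ and $e^{Q_\nu(s)}/6$.
- *Paired.* Take a uniform prompt $(s,s')\in[0,1]^2$ and two responses. Their log odds are $Q_\mu(s)$ under the policy and $Q_\nu(s')$ under the reference.

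**The Floor of Sorting.** The AOT loss is $\ell_{\rm sort}=\frac1b\sum_i(v^{(i)}-u^{(i)})_+^p$, where superscripts denote order statistics. The following elementary estimate is our baseline.

**Proposition 1.** For $p\ge1$,
$$\frac{6^{-p}}{4\sqrt b}\le\mathrm{Floor}_p(\ell_{\rm sort})\le\mathrm{Exc}_p(\ell_{\rm sort})\le\frac1{2\sqrt b},\qquad \mathrm{Floor}_p(\ell_{\rm sort},\gamma)\le\frac1{2\sqrt b}+\gamma.$$

Proofs omitted from the text are in Appendices B–E. The constants $c,C>0$ are absolute unless subscripted, and may change from line to line.

## 3 Beyond Sorting: a Polynomial Relaxation Approach

A loss does not have to estimate the violation. It only has to rank dominant laws below laws with a large violation. The objectives available to us come from the identity
$$\mathbb E_\lambda\prod_{i=1}^k\big(\mathbf 1\{u_i\le x_i\}-\mathbf 1\{v_i\le x_i'\}\big)=\prod_{i=1}^k\big(F_\mu(x_i)-F_\nu(x_i')\big),\qquad k\le b.\tag{2}$$
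Thus any polynomial of degree at most $b$ in such differences is the objective of a batch-$b$ loss. So is its average over any of the points $x_i,x_i'$.

**A Chebyshev Loss for the Hinge.** Let $T_n$ be the Chebyshev polynomial of degree $n$, and put
$$G_n(z)=\frac{1+T_n(1+2z)}{2n^2}.$$
We have $|T_n|\le1$ on $[-1,1]$. On $[1,\infty)$ the polynomial $T_n$ is convex, with $T_n(1)=1$ and $T_n'(1)=n^2$. Therefore
$$G_n(z)\ge z_+\quad(z\ge-1),\qquad G_n(z)\le n^{-2}\quad(-1\le z\le0).\tag{3}$$
Write $G_b(z)=\sum_kg_kz^k$ and define
$$\ell_{\rm Cheb}=\int_0^1\sum_{k=0}^bg_k\prod_{i=1}^k\big(\mathbf 1\{u_i\le x\}-\mathbf 1\{v_i\le x\}\big)\,dx.$$
Its objective is $\int_0^1G_b(D_\lambda)\,dx$. If $L(\lambda)\le L(\lambda_0)$ with $\lambda_0$ dominant, then (1) and (3) give
$$\varepsilon_1(\lambda)\le L(\lambda)\le L(\lambda_0)\le b^{-2}.\tag{4}$$

**A Rational Loss for Higher Powers.** When $p>1$, long shortfalls cost more than short ones. A long shortfall must cross a point of a coarse grid. At these few points we can afford a sharper majorant of $z_+$.

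**Lemma 1.** For integers $n,k\ge1$ there is a rational function $R_k$ such that
$$R_k(z)\ge z_+\ \text{ on }[-1,1],\qquad R_k(z)\le34\cdot2^{-k}n^{-2}\ \text{ on }[-1,0].$$
It has a denominator $B_k>0$ of degree at most $10k^2$, and $B_kR_k$ is a polynomial of degree at most $n+\deg B_k$.

Let $n=2^J$. For $0\le j\le J$, let $\delta_j=2^j/n$, let $\mathcal G_j$ be the set of multiples of $\delta_j$ in $[0,1)$, and let $k_j=\lceil p\rceil(j+1)$. Define
$$\Phi(\lambda)=n^{1-p}\int_0^1G_n(D_\lambda)\,dx+\sum_{j=0}^J(2\delta_j)^p\sum_{x\in\mathcal G_j}R_{k_j}(D_\lambda(x)).$$
In Appendix B we show that $\Phi\ge\varepsilon_p$, and that $\Phi\le\tau:=69\,n^{-p-1}$ on dominant laws. The functional $\Phi$ is not a polynomial, but only the sign of $\Phi-\tau$ matters. We therefore take as our objective
$$L(\lambda)=\big(\Phi(\lambda)-\tau\big)\prod_{j=0}^J\prod_{x\in\mathcal G_j}B_{k_j}(D_\lambda(x)).\tag{5}$$
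The grid sizes decrease geometrically, so (5) has degree $O_p(n)$.

**Theorem 1 (Achievable Floor).** For $0\le p\le1$ we have $\mathrm{Floor}_p(\ell_{\rm Cheb})\le b^{-2p}$. For $p>1$ and every $b\ge1$, some batch-$b$ loss has $\mathrm{Floor}_p(\ell)\le C_p\,b^{-p-1}$.

**Remark 1.** For $p\ge1$ these losses can be made $C^\infty$. Replace each reward $r$ by $(1-\delta)r+\delta\xi$, with independent noises $\xi$ having a common smooth density supported in $[0,1]$, and average over the noise. This preserves dominance and moves each quantile by at most $\delta$. The floor grows by at most $2p\delta$.

## 4 Statistical Analysis

We first show that no loss improves on Theorem 1. No continuity, convexity or variance bound is assumed.

**Theorem 2 (Lower Bound for All Batch Losses).** For every $p\ge0$, every $b\ge1$ and every batch-$b$ loss,
$$\mathrm{Floor}_p(\ell)\ge c_p\,b^{-\min(2p,\;p+1)}.$$
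In particular, $\mathrm{Floor}_0(\ell)\ge1/816$ at every batch size.

The proof divides the reward interval into $80b$ blocks and draws two random policies with the same mean objective, after a common positive reweighting. One policy is always dominant. The other typically misplaces a mass of order $b^{-2}$ in a constant fraction of the blocks. The difficulty is that the objective could take enormous values on the atypical draws. We show that a polynomial of degree $2b$ cannot concentrate there.

The least batch size that guarantees a squared hinge violation of at most $\epsilon$ is therefore $\Theta(\epsilon^{-1/3})$. Sorting needs $\Theta(\epsilon^{-2})$. This gain relies on the existence of a dominant policy.

**Theorem 3 (Arbitrary Policy Classes).** For $p\ge1$ and $b\ge2$,
$$\frac{c_p}{b\log b}\le\inf_\ell\mathrm{Exc}_p(\ell)\le\frac Cb,$$
where the infimum is over batch-$b$ losses.

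It also relies on exact minimization. To give the accuracy $\gamma$ a scale, we normalize the loss.

**Assumption 1 (Normalized Loss).** $\mathbb E_\lambda\ell^2\le1$ for every $\lambda$.

The sorted loss takes values in $[0,1]$, so it is normalized.

**Theorem 4 (Violation versus Accuracy).** Let $p\ge1$, $b\ge2$ and $\gamma=e^{-\Lambda}$.

1. If $1\le\Lambda\le b$, every normalized batch-$b$ loss has $\mathrm{Floor}_p(\ell,\gamma)\ge c_p\,b^{-1/2}\Lambda^{-p-3/2}$.
2. If $3\log b\le\Lambda\le b$, some normalized batch-$b$ loss has $\mathrm{Floor}_p(\ell,\gamma)\le C\,b^{-1/2}\Lambda^{-3/2}$.

Combining part 1 with Proposition 1 gives the following.

**Corollary 1.** Fix $p\ge1$ and $A\ge1/2$, and let $\gamma=b^{-A}$. The sorted loss has floor at most $\frac32b^{-1/2}$. For large $b$, every normalized batch-$b$ loss has floor at least $c_{p,A}\,b^{-1/2}(\log b)^{-p-3/2}$.

**Remark 2.** Averaging $N$ batches estimates a normalized objective with standard error at most $N^{-1/2}$. Corollary 1 thus concerns the accuracy that polynomially many batches guarantee. By Theorem 4, improving on sorting by a fixed power of $b$ requires $\gamma\le\exp(-b^{\Omega(1)})$.

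## 5 Conclusion

For bounded rewards, no loss on batches of a fixed size enforces FSD in every policy class that allows it. Under exact minimization the optimal hinge and squared hinge violations are of order $b^{-2}$ and $b^{-3}$, far below the $b^{-1/2}$ of sorting. At inverse polynomial accuracy, sorting is within logarithms of the best normalized loss. A substantially better worst-case guarantee at that accuracy needs larger batches, or information beyond the rewards of the current batch.

## Appendix A. Limitations

Our results concern global and approximate global minimizers of population objectives. We report no experiments, and by Theorem 4 the losses of Section 3 are poorly conditioned. The upper and lower bounds differ by a factor $\log b$ in Theorem 3 and by a factor $\Lambda^p$ in Theorem 4. Methods that carry state between batches, or whose loss reads the text as well as the rewards, are outside Definition 1.

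The lower bounds are worst-case over policy classes, and the hard class depends on the loss. It does not include $\pi_{\rm ref}$, which is trivially dominant when no margin is required. A margin $\beta>0$ amounts to subtracting $\beta$ from $U$. The reference then has a violation of order $\beta^p$, so adding it to the class does not affect the orders of our bounds on the floor.

## Appendix B. Proofs of the Upper Bounds and of Proposition 1

**Proof of Proposition 1.** The sorted loss is $\varepsilon_p$ evaluated at the empirical law. Fix $x,x'$, let $z=F_\mu(x)-F_\nu(x')$, and let $\hat z$ be its empirical version. Then $\hat z$ has mean $z$ and variance at most $1/b$, so
$$0\le\mathbb E\hat z_+-z_+\le\tfrac12\mathbb E|\hat z-z|\le\frac1{2\sqrt b}.$$
By (1), $\varepsilon_p\le L\le\varepsilon_p+1/(2\sqrt b)$. This gives both upper bounds. The inequality $\mathrm{Floor}_p\le\mathrm{Exc}_p$ holds by definition.

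For the lower bound, let $\nu=\frac12(\delta_{1/3}+\delta_{2/3})$. The dominant law $\nu\otimes\nu$ has objective $3^{-p}s_b$, where, for $S\sim\mathrm{Bin}(2b,1/2)$,
$$s_b=\frac{\mathbb E(S-b)_+}{b}=\frac12\binom{2b}b4^{-b}\ge\frac1{4\sqrt b}.$$
Let $\mu=\eta\delta_0+(1-\eta)\delta_1$ with $\eta=2^{-p}s_b$. Only samples $u_i=0$ contribute to the loss, so $L(\mu\otimes\nu)\le\eta(2/3)^p=3^{-p}s_b$. On the other hand, $\varepsilon_p(\mu\otimes\nu)\ge3^{-p}\eta=6^{-p}s_b$. ∎

**Proof of Lemma 1.** Put $\zeta=n^2z$ and define
$$n^2R_k(z)=2^{-k}+2^{-k}n^2G_n(z)+\sum_{i=-k}^{k+2}\frac{2^{i+2}}{1+(2^{1-i}\zeta-3)^{2k}}.$$
Let $B_k$ be the product of the denominators. Its degree is $2k(2k+3)\le10k^2$. For $z\in[-1,0]$, the right side is at most $2^{1-k}+2^{k+5}9^{-k}\le34\cdot2^{-k}$.

All terms are nonnegative for $z\in[-1,1]$, so it remains to find one that is at least $\zeta$.

- If $\zeta\le2^{-k}$, use the first term.
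- If $\zeta\in[2^i,2^{i+1}]$ with $-k\le i\le k+2$, the $i$-th summand is at least $2^{i+1}$.
- If $\zeta\ge2^{k+3}$, use the second term. For $0\le z\le1$ we have $n^2G_n(z)=\cosh^2(n\operatorname{arsinh}\sqrt z)\ge\zeta^2/8$, because $\operatorname{arsinh}\sqrt z\ge0.88\sqrt z$ and $\cosh^2\theta\ge\theta^4/3$. ∎

**Proof of Theorem 1.** The case $p=0$ is trivial. For $0<p\le1$, use (4) and Jensen's inequality $\varepsilon_p\le\varepsilon_1^p$.

Let $p>1$ and $0\le u<v\le1$. Either $v-u<1/n$, or $\delta_j\le v-u<2\delta_j$ for some $j\le J$. In the second case $[u,v)$ meets $\mathcal G_j$. Hence, for all $u,v\in[0,1]$,
$$(v-u)_+^p\le n^{1-p}(v-u)_++\sum_j(2\delta_j)^p\sum_{x\in\mathcal G_j}\mathbf 1\{u\le x<v\}.$$
Substitute $(u,v)=(Q_\mu(s),Q_\nu(s))$ and integrate over $s$. By (3) and Lemma 1,
$$\varepsilon_p(\lambda)\le n^{1-p}\int_0^1(D_\lambda)_+\,dx+\sum_j(2\delta_j)^p\sum_{x\in\mathcal G_j}D_\lambda(x)_+\le\Phi(\lambda).$$
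If $\lambda_0$ is dominant, then $|\mathcal G_j|=1/\delta_j$ and $k_j\ge p(j+1)$ give
$$\Phi(\lambda_0)\le n^{-p-1}\Big(1+34\sum_j2^{p+j(p-1)-k_j}\Big)\le n^{-p-1}\Big(1+34\sum_j2^{-j}\Big)\le\tau.$$
So the objective (5) has $L(\lambda_0)\le0$. If $L(\lambda)\le L(\lambda_0)$, it follows that $\varepsilon_p(\lambda)\le\Phi(\lambda)\le\tau$.

The degree of (5) in the values of $D_\lambda$ is at most
$$n+10\lceil p\rceil^2n\sum_{j\ge0}(j+1)^22^{-j}\le121\lceil p\rceil^2n.$$
Take $n$ to be the largest power of two with $121\lceil p\rceil^2n\le b$, and apply (2). If there is no such $n$, use $\varepsilon_p\le1$ and enlarge $C_p$. ∎

## Appendix C. Bounding the Floor from Below

Set
$$K=\sqrt{2b+1/2},\qquad\sigma=\frac1{4\pi K},\qquad a=\sigma^2,\qquad t=80b.$$
Then $1/(400b)\le a\le1/100$. Let $\mathsf E$ be the exponential law of mean one.

**Lemma 2 (Matching Moments).** There are probability measures $q$ on $[-a,\infty)$ and $q'$ on $[0,\infty)$ such that:

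1. their moments agree up to order $2b$;
2. $q(\{-a\})=1/2$;
3. each is at least $\mathsf E/4$ as a measure, and each integrates $e^{|y|/4}$ to at most $2$.

*Proof.* Consider the probability density
$$\varphi(x)=\frac1Z\,\frac{e^{-x^2/2}}{\sigma^2+x^2},$$
whose normalizing constant satisfies $Z\le\pi/\sigma$. Let $X$ have law $\frac23\delta_0+\frac13\varphi(x)\,dx$, and let $\omega$ be the law of $X^2-a$. We claim that
$$\int y\,r(y)^2\,d\omega(y)\ge0\qquad\text{for all real polynomials }r\text{ of degree}\le b.\tag{6}$$

Put $H(x)=r(x^2-a)e^{-x^2/4}$ and $I=\int H^2$. The function $H$ is a combination of Hermite functions of orders $j\le2b$. These are orthogonal eigenfunctions of $-d^2/dx^2+x^2/4$ with eigenvalues $j+1/2$. Hence $\int(H')^2\le K^2I$, and
$$\sup H^2\le\int|HH'|\le KI.$$
It follows that $2\sigma^2\int H^2/(\sigma^2+x^2)\,dx\le2\pi\sigma KI=I/2$. Therefore
$$3\int y\,r^2\,d\omega=-2\sigma^2H(0)^2+\frac1Z\Big(I-2\sigma^2\int\frac{H^2}{\sigma^2+x^2}\,dx\Big)\ge-2\sigma^2KI+\frac{\sigma I}{2\pi}=0,$$
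which proves (6).

Let $\omega'$ be the Gauss quadrature rule for $\omega$ with $b+1$ nodes. It has positive weights and the same moments as $\omega$ up to order $2b+1$. Applying (6) to the Lagrange basis polynomial of each node shows that every node is nonnegative.

The density $\varphi$ is a standard Gaussian reweighted by a decreasing function of $|x|$. Thus $\mathbb Ee^{X^2/4}\le\sqrt2$, and $\int e^{|y|/4}d\omega\le e^{a/4}\sqrt2\le2$. Next, interpolate $e^{y/4}$ and its derivative at the nodes by a polynomial of degree at most $2b+1$. By the Hermite remainder formula this polynomial lies below $e^{y/4}$ on $\mathbb R$. So $\int e^{y/4}d\omega'\le\int e^{y/4}d\omega\le2$.

Take $q=\frac34\omega+\frac14\mathsf E$ and $q'=\frac34\omega'+\frac14\mathsf E$. ∎

Let $Y\sim q^{\otimes t}$ and $Y'\sim(q')^{\otimes t}$ be independent, and write $W=(Y,Y')$. Define the typical event
$$\mathcal T=\big\{\#\{i:Y_i=-a\}\ge t/4\ \text{ and }\ \|W\|_1\le48t\big\}.$$

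**Lemma 3 (Polynomials Concentrate on the Typical Event).** Every polynomial $f$ of degree at most $2b$ on $\mathbb R^{2t}$ satisfies
$$\mathbb E\big[|f(W)|\mathbf 1_{\mathcal T^c}\big]\le\tfrac14\,\mathbb E|f(W)|.$$

*Proof.* Suppose a random variable satisfies $\|f\|_4\le M\|f\|_2$. Hölder's inequality gives $\|f\|_2\le M^2\|f\|_1$. By Cauchy–Schwarz, for every event $S$,
$$\mathbb E\big[|f|\mathbf 1_S\big]\le M^2\sqrt{\mathbb P(S)}\ \mathbb E|f|.\tag{7}$$
We apply this to each of the two ways in which $\mathcal T$ can fail.

*Too few coordinates equal $-a$.* Generate $Y_i$ by using a fair bit to choose between $-a$ and an independent draw from $2q-\delta_{-a}$. Condition on these draws and on $Y'$. Then $f(W)$ has degree at most $2b$ in the bits. Bonami's lemma states that $\|f\|_4\le3^{d/2}\|f\|_2$ for a polynomial of degree $d$ in independent fair bits (O'Donnell, 2014, Chapter 9). By Hoeffding's inequality the event has conditional probability at most $e^{-t/8}$. The factor in (7) is thus at most $9^be^{-5b}\le1/8$. Now average over the conditioning.

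*The total mass is too large.* Let $N=2t$. Let $\mathcal L_j$ be the Laguerre polynomials, which are orthonormal for $\mathsf E$. Expand
$$f(w)=\sum_{|\alpha|\le2b}c_\alpha\prod_{i=1}^N\mathcal L_{\alpha_i}(w_i).$$
The law of $W$ is at least $4^{-N}\mathsf E^{\otimes N}$, so $|c_\alpha|\le2^N\|f(W)\|_2$. The coefficients of $\mathcal L_j$ alternate in sign, so $|\mathcal L_j(s)|\le\mathcal L_j(-|s|)$. The Laguerre generating function gives
$$\sum_{j\ge0}17^{-j}\mathcal L_j(-|s|)=\tfrac{17}{16}e^{|s|/16}.$$
Combining these facts, for every $w\in\mathbb R^N$,
$$|f(w)|\le2^N17^{2b}(17/16)^Ne^{\|w\|_1/16}\,\|f(W)\|_2.$$
Since $\mathbb Ee^{\|W\|_1/4}\le2^N$ and $2b=N/80$, we may take
$$M=\big(2^{5/4}\cdot17^{1/80}\cdot17/16\big)^N\le e^N.$$
Markov's inequality gives $\mathbb P(\|W\|_1>24N)\le2^Ne^{-6N}$. The factor in (7) is at most $(\sqrt2/e)^N\le1/8$. ∎

**Proof of Theorem 2.** Let $l_i=(i-1)/t$ and $r_i=l_i+1/(2t)$ for $1\le i\le t$. Set $\chi=0$ if $p\ge1$, and $\chi=1$ if $p<1$. For $y,y'\in[-a,\infty)^t$, define positive measures on $[0,1]$ by
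$$\tilde\mu=\chi t\,\mathrm{Leb}+\sum_i\big[(1+y_i')\delta_{l_i}+(1+y_i)\delta_{r_i}\big],\qquad
\tilde\nu=\chi t\,\mathrm{Leb}+\sum_i\big[(1+y_i+y_i')\delta_{l_i}+\delta_{r_i}\big].$$
Both have total mass $m=(2+\chi)t+\sum_i(y_i+y_i')>0$. Let $\lambda(y,y')=(\tilde\mu/m)\otimes(\tilde\nu/m)$. For this law,
$$D=-y_i/m\ \text{ on }[l_i,r_i),\qquad D=0\ \text{ outside these intervals}.$$
Since $Y'\ge0$, the law $\lambda(Y',Y)$ is always dominant. It has the same second marginal as $\lambda(Y,Y')$, because $m$ and $\tilde\nu$ are symmetric in $y,y'$.

*The loss misranks a typical pair.* The measures $\tilde\mu,\tilde\nu$ are affine in $(y,y')$. Hence
$$g(y,y')=m^{2b}L(\lambda(y,y'))=\int\ell\,d(\tilde\mu\otimes\tilde\nu)^{\otimes b}$$
is a polynomial of degree at most $2b$. Put $f(y,y')=g(y,y')-g(y',y)$. By Lemma 2(1) and independence, $\mathbb Ef(W)=0$.

The event $\mathcal T$ has positive probability, by Lemma 3 applied to the constant $1$. If $f(W)$ were positive throughout $\mathcal T$, Lemma 3 would give
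$$\mathbb Ef(W)\ge\mathbb E|f(W)|-2\,\mathbb E\big[|f(W)|\mathbf 1_{\mathcal T^c}\big]\ge\tfrac12\mathbb E|f(W)|>0.$$
So some outcome $(y,y')$ in $\mathcal T$ has $L(\lambda(y,y'))\le L(\lambda(y',y))$. Write $\lambda=\lambda(y,y')=\mu\otimes\nu$. Then $\mathrm{Floor}_p(\ell)\ge\varepsilon_p(\lambda)$. Moreover $m\le51t$, and at least $t/4$ blocks have $y_i=-a$.

*The violation for $p\ge1$.* In each such block, $F_\mu(x)-F_\nu(x')=a/m$ for $l_i\le x\le x'<r_i$. This set has $\kappa_p$-measure $(2t)^{-p}$. By (1),
$$\varepsilon_p(\lambda)\ge\frac t4\cdot\frac a{51t}\,(2t)^{-p}\ge c_p\,b^{-p-1}.$$

*The violation for $0\le p<1$.* Inside each such block, both distribution functions are affine with slope $t/m$. Thus $F_\nu(x+a/t)=F_\mu(x)$ for $l_i<x<r_i-a/t$. Consequently $Q_\nu-Q_\mu=a/t$ on an interval of levels of length $(1/2-a)/m\ge1/(4m)$. These intervals are disjoint, so
$$\varepsilon_p(\lambda)\ge\frac t4\cdot\frac1{204t}\Big(\frac at\Big)^p=\frac{(a/t)^p}{816}\ge c_p\,b^{-2p}.\qquad∎$$

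## Appendix D. Arbitrary Policy Classes

**Proof of Theorem 3.** By Jackson's theorem, some polynomial of degree $b$ is within $C/b$ of $z_+$ on $[-1,1]$. Substitute it into (1) and use (2). The resulting objective satisfies $|L-\varepsilon_p|\le C/b$, which proves the upper bound.

For the lower bound, let $\nu$ be uniform on $\{0,1/3,2/3,1\}$. For $x,y\in[-1,1]$, put
$$\mu_{x,y}=\nu+\tfrac{1+x}8(\delta_0-\delta_{1/3})+\tfrac y8(\delta_{2/3}-\delta_1).$$
Then $\varepsilon_p(\mu_{x,y}\otimes\nu)=3^{-p}(1+x+y_+)/8$. The objective $P(x,y)=L(\mu_{x,y}\otimes\nu)$ is a polynomial of degree at most $b$. Let $\psi(x)=P(x,0)$ and $\Omega=10b\log b$.

Take any $\eta>8\cdot3^p\,\mathrm{Exc}_p(\ell)$. We will show that $\eta\ge c/\Omega$, so we may assume $\eta\le1/\Omega$. By the definition of $\mathrm{Exc}_p$,
$$\psi(x+y_+-\eta)<P(x,y)<\psi(x+y_++\eta)\qquad(|x|\le\tfrac14,\ |y|\le\tfrac12).\tag{8}$$
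In particular, $\psi$ is not constant. We will use Chebyshev's growth bound: a polynomial of degree at most $b$ that is bounded by $1$ on $[-r,r]$ is bounded by $(2|x|/r)^b$ for $|x|\ge r$.

*Step 1: a point of controlled growth.* Let $x_*$ maximize $|\psi'(x)|(1+|x|)^{-14b}$ over $\mathbb R$, and put $M=|\psi'(x_*)|>0$. For $|x|\ge1/4$ we have $16|x|(9/8)^{14}<(1+|x|)^{14}$. The growth bound with $r=1/8$ therefore forces $|x_*|<1/4$. By maximality,
$$|\psi'(x_*+s)|\le M(1+|s|)^{14b}\qquad(s\in\mathbb R).\tag{9}$$
Let $g(y)=P(x_*,y)-\psi(x_*)$. For $|y|\le1/2$, (8) and (9) give $|g(y)|\le M(|y|+\eta)(1+|y|+\eta)^{14b}$. Note that $(1+\eta)^{14b}\le8$. Using the growth bound with $r=1/2$, together with $4|y|\le(1+|y|)^2$, we obtain
$$|g(y)|\le\frac{8M}\Omega(1+\Omega|y|)(1+|y|)^{16b}\qquad(y\in\mathbb R).\tag{10}$$

*Step 2: local smoothness.* Suppose a nonzero polynomial satisfies $|f(y)|\le(1+\Omega|y|)(1+|y|)^{16b}$ on $\mathbb R$. Let $\Gamma$ be a standard Cauchy variable. Poisson's inequality, which can be checked on each linear factor of $f$, states that
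$$\log|f(z)|\le\mathbb E\log\big|f(\operatorname{Re}z+|\operatorname{Im}z|\,\Gamma)\big|.$$
Put $S=3(1+|\Gamma|)$. For complex $|z|\le3/\Omega$ we get
$$\log|f(z)|\le\mathbb E\log(1+S)+16b\,\mathbb E\log(1+S/\Omega)\le C+C\,\frac{b\log\Omega}\Omega\le C.$$
Apply this to (9) and (10), and use Cauchy's estimates. We obtain
$$|\psi''(x_*+s)|+|g''(s)|\le CM\Omega\qquad(|s|\le2/\Omega).$$

*Step 3: the kink.* Let $s=\sqrt{\eta/\Omega}$, so that $\eta\le s\le1/\Omega$ and $\Omega s^2=\eta$. By (8) and Taylor's formula for $\psi$,
$$|g(s)-\psi'(x_*)s|\le CM\eta,\qquad|g(-s)|\le CM\eta.$$
Since $g(0)=0$, Taylor's formula for $g$ gives $|g(s)+g(-s)|\le CM\eta$. Together these imply $Ms\le CM\eta$, which is $\eta\ge c/\Omega$. ∎

## Appendix E. Minimization to Finite Accuracy

**Proof of Theorem 4(1).** Set
$$k=\lceil\Lambda+\log8\rceil\le5\Lambda,\qquad a=\frac1{4k^2},\qquad t=5k,\qquad\rho^2=\frac k{e^3b}<1.$$
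Let $z_0,\dots,z_k\in[-1,0]$ be the extremal points of $T_k(1+2z)$. Lagrange interpolation gives $r(a)=\sum_jc_jr(z_j)$ for all $r$ of degree at most $k$. Here $\sum_jc_j=1$, and $c_j$ has the sign of $T_k(1+2z_j)$. Hence
$$\sum_j|c_j|=T_k(1+2a)\le\cosh(2k\sqrt a)<2.$$
Move the negative terms to the left side of the interpolation formula and normalize. This gives probability measures $q_1$ on $[-1,a]$ and $q_0$ on $[-1,0]$. Their moments agree up to order $k$, and $q_1(\{a\})\ge2/3$.

Define $l_i,r_i$ as in Appendix C with the present $t$, and let $\nu$ be uniform on these $2t$ points. For $y\in[-1,1]^t$, let $\mu_y$ give mass $(1+\rho y_i)/(2t)$ to $l_i$ and mass $(1-\rho y_i)/(2t)$ to $r_i$. The law $\lambda_y=\mu_y\otimes\nu$ is dominant when $y\le0$.

Let $H_y$ be the density of $\lambda_y^{\otimes b}$ with respect to $(\nu\otimes\nu)^{\otimes b}$. In $L^2$ of the latter measure,
$$\langle H_y,H_{y'}\rangle=\big(1+\rho^2\langle y,y'\rangle/t\big)^b.$$
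The signed measure $\Delta=q_1^{\otimes t}-q_0^{\otimes t}$ annihilates polynomials of degree at most $k$. Therefore
$$\Big\|\int H_y\,d\Delta(y)\Big\|_2^2\le4\sum_{j>k}\binom bj\rho^{2j}\le4\sum_{j>k}\Big(\frac{eb\rho^2}k\Big)^j\le e^{-2k}.$$
Assumption 1 and Cauchy–Schwarz now give
$$\Big|\int L(\lambda_y)\,d\Delta(y)\Big|\le e^{-k}\le\gamma/8.\tag{11}$$

Call $y$ typical if at least $t/3$ of its coordinates equal $a$. Under $q_1^{\otimes t}$, Hoeffding's inequality bounds the probability of an atypical $y$ by $e^{-2t/9}\le\gamma/8$. Suppose that $L(\lambda_y)>L(\lambda_{y'})+\gamma$ for all typical $y$ and all $y'\le0$. Since $|L|\le1$, the integral in (11) would be at least $\gamma(1-\gamma/8)-\gamma/4>\gamma/8$, a contradiction. So for some typical $y$,
$$\mathrm{Floor}_p(\ell,\gamma)\ge\varepsilon_p(\lambda_y)\ge\frac t3\cdot\frac{\rho a}{2t}\,(2t)^{-p}\ge c_p\,b^{-1/2}\Lambda^{-p-3/2}.\qquad∎$$

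**Proof of Theorem 4(2).** If $\Lambda<26$, then $b$ is bounded and $\ell=0$ suffices. Otherwise let $k$ be the largest even integer not exceeding $\Lambda/13$. Put $w=12\sqrt{k/b}$, so that $w/k^2\le1$.

Let $R(z)=wG_k(z/w)$. Since $1+T_k=2T_{k/2}^2$, there are $z_1,\dots,z_k\in[-w,0]$ with
$$R(z)=\frac w{4k^2}\prod_{j=1}^k\frac{4(z-z_j)}w.$$
The same identity and (3) show that $R(z)\ge z_+$ on $\mathbb R$, and that $R\le w/k^2$ on $[-w,0]$.

Take disjoint groups from the batch: one of size $\lceil b/2\rceil$, and $k$ of size $\lfloor b/(2k)\rfloor\ge b/(4k)$. Fix $x$, and let $Z_0,Z_1,\dots,Z_k$ be the group means of $\mathbf 1\{u_i\le x\}-\mathbf 1\{v_i\le x\}$. They are independent with mean $z=D_\lambda(x)$. Define
$$\hat R=\frac w{4k^2}\prod_{j=1}^k\frac{4(Z_j-z_j)}w,\qquad\ell_x=\mathbf 1\{Z_0>w/2\}+\mathbf 1\{|Z_0|\le w/2\}\,\hat R.$$
Put $s=|z|/w$. For $j\ge1$ we have $\operatorname{Var}Z_j\le4k/b\le w^2$, so
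$$\mathbb E\hat R=R(z),\qquad\mathbb E\hat R^2\le(w/k^2)^2\,\big(6(1+s)\big)^{2k}.$$
By Hoeffding's inequality, each tail of $Z_0-z$ beyond $r$ has probability at most $e^{-br^2/4}$. For $s\ge1$ this gives $\mathbb P(|Z_0|\le w/2)\le e^{-9ks^2}$. As $36(1+s)^2\le e^{9s^2}$ in that range,
$$\mathbb P(|Z_0|\le w/2)\,\mathbb E\hat R^2\le(w/k^2)^2\qquad(s\ge1).\tag{12}$$
We draw three conclusions.

- For all $z$, $\mathbb E\ell_x\ge0$ and $\mathbb E\ell_x^2\le1+144^k\le e^{8k}$.
- For $z\ge0$, $\mathbb E\ell_x\ge z\,\mathbb P(Z_0\ge-w/2)\ge z/2$.
- For $z\le0$, $\mathbb E\ell_x\le e^{-9k}+w/k^2$. Here we use $R\le w/k^2$ when $s\le1$, and (12) when $s\ge1$.

Thus $\ell=e^{-4k}\int_0^1\ell_x\,dx$ is normalized. If $L(\lambda)\le L(\lambda_0)+\gamma$ with $\lambda_0$ dominant, then $\gamma\le e^{-13k}$ gives
$$\varepsilon_p(\lambda)\le\varepsilon_1(\lambda)\le2\big(e^{-9k}+w/k^2+e^{4k}\gamma\big)\le4e^{-9k}+24\,b^{-1/2}k^{-3/2}.$$
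Finally $k\ge\Lambda/26$ and $k\ge\Lambda/13-2$. Since $3\log b\le\Lambda\le b$, we have $e^{-9k}\le Cb^{-2}\le Cb^{-1/2}\Lambda^{-3/2}$, which completes the proof. ∎
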